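# Blessing of dimension as an equivalence of experiments in factor analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast Bayesian methods for factor models estimate the latent factors once and then treat the $p$ variables as $p$ separate regressions. They appeal to a blessing of dimensionality, which has been established for particular estimators and priors as $p$ and the sample size $n$ grow together. In this article, we establish it for the statistical experiment itself, with all loadings and residual variances as parameters. We give a cross-fitted spectral algorithm whose entire output is within $O(p^{-1/2})$, in total variation, of the regression output of an oracle who knows the span of the factors. The sample size need only exceed a constant determined by the number of factors. It may be fixed, or arbitrarily larger than $p$. No algorithm does better, so the Le Cam distance between the Gaussian factor model and the oracle experiment has exact order $p^{-1/2}$. Pre-estimation therefore loses only $O(p^{-1/2})$ against exact Bayesian inference, for every prior on the model class and every bounded loss. For factors of strength $d\le p$, conditionally on their Gram matrix, the distance has exact order $\min\{1,\ p^{1/2}d^{-1}+p\,n^{-1/2}d^{-3/2}\}$. In that model the blessing holds if and only if $d\gg\max(p^{1/2},p^{2/3}n^{-1/3})$.

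## 1 Introduction

A factor model writes a $p\times p$ covariance matrix as $\Psi=\Lambda\Lambda^\top+\Sigma$, with $\Lambda\in\mathbb R^{p\times k}$ and $\Sigma$ diagonal. If the factors were known, inference would reduce to $p$ independent linear regressions, with their conjugate priors and exact small-sample theory. Because the factors are latent, Bayesian inference usually relies on Markov chain Monte Carlo (Bhattacharya and Dunson, 2011), which is costly for large $p$.

Chattopadhyay, Zhang and Dunson (2024) propose FABLE, which substitutes principal components for the factors and then fits the regressions. For a normal-inverse gamma prior, they prove contraction as $n,p\to\infty$. They also calibrate entrywise credible intervals when $\sqrt n/p\to0$. They ask whether this condition can be relaxed, whether coverage can be made simultaneous, and whether pre-estimation can be justified for richer priors, other factor distributions and smaller samples. Mauri and Dunson (2026) obtain related entrywise guarantees with an overfitted rank.

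Oracle properties of estimated factors have a large frequentist literature. Bai (2003) and Bai and Li (2012) give limit laws for individual loadings. Bai and Ng (2023) and Fan, Yan and Zheng (2024) extend such laws to weak factors. Oracle rates, risks or power are known for covariance submatrices (Li et al., 2018), confounder adjustment (Wang et al., 2017), low-rank estimation with diverging aspect ratio (Montanari and Wu, 2022), and latent densities (Chakraborty and Dunson, 2026). Perry and Pillai (2013) study the degrees of freedom used up by estimated factors. Each of these results concerns a specified statistic or loss.

We ask whether pre-estimation can be justified for all priors, losses and procedures at once. The appropriate measure is the distance of Le Cam (1964) between the factor model and an oracle experiment. The oracle must be chosen with care: revealing the factors gives a distance tending to one, because their Gram matrix cannot be recovered. The right oracle reveals only their span. We determine the order of the distance to this oracle, uniformly in $n$ and without logarithmic factors, and attain it with an explicit algorithm.

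The rate has a simple explanation. Not knowing the span costs each of about $p$ parameters a fraction $1/p$ of its information. The total loss does not vanish. However, inflating $p$ independent variances by $1+1/p$ moves a distribution by only $p^{-1/2}$ in total variation. The same effect underlies sample amplification (Axelrod et al., 2022). The difficulty is to make the error in the estimated factors act like such an inflation, although it is shared by all variables and depends on the same data. Ordinary principal components fail to do so when $p\lesssim n$.

Section 2 presents the algorithm. Section 3 states the upper and lower bounds and their consequences for uncertainty quantification. Section 4 discusses limitations. All proofs are in the Supplementary Material.

## 2 Proposed Methodology

### 2.1 Overview

We observe $Y=[y_1,\ldots,y_p]\in\mathbb R^{n\times p}$, with one column per variable, from
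$$Y=M\Lambda^\top+E.\tag{1}$$
The factor matrix $M\in\mathbb R^{n\times k}$ has known rank $k$, and $\Lambda$ has rows $\lambda_j^\top$. The columns $\epsilon_j\sim N_n(0,\sigma_j^2I)$ of $E$ are independent of each other and of $M$. Let $\Sigma=\operatorname{diag}(\sigma_1^2,\ldots,\sigma_p^2)$, $m=n-k$, and
$$W=M^\top M,\qquad U=MW^{-1/2},\qquad P=UU^\top,\qquad \Theta=\Lambda W^{1/2}.$$
Then $Y=U\Theta^\top+E$. Write $\theta_j^\top$ for the rows of $\Theta$. Given $M$, the regression statistics
$$x_j=U^\top y_j\sim N_k(\theta_j,\sigma_j^2I),\qquad s_j=\|y_j\|^2-\|x_j\|^2\sim\sigma_j^2\chi^2_m\tag{2}$$
are all independent. An oracle who knows $P$ can compute $X=[x_1,\ldots,x_p]^\top$ up to a common rotation. Equivalently, the oracle can compute
$$T=(XX^\top,s_1,\ldots,s_p),\qquad XX^\top=Y^\top PY.$$

For given $k$, FABLE uses the data only through the statistic $\widehat T$ obtained by replacing $P$ with the projector $\widehat P$ onto the leading $k$ eigenvectors of $YY^\top$. We construct a different statistic $\widetilde T$, whose law is close to that of $T$. In the second stage, any procedure designed for $T$ is applied to $\widetilde T$. In particular, any prior can be combined with (2). The only latent quantity left is a $k\times k$ matrix, which accounts for $W$ and the rotation.

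### 2.2 Cross-fitting the Latent Factors

The algorithm uses a number $d\in[1,p]$ that measures factor strength. For pervasive factors, $d=p$. Put $\eta=\sqrt{nd+p}/(nd)$.

**Step 1.** Assign the variables independently and uniformly to three blocks $J_1,J_2,J_3$, with data matrices $Y_1,Y_2,Y_3$. Block indices are read modulo 3.

**Step 2.** Let $\widehat U_a$ contain the leading $k$ eigenvectors of $Y_aY_a^\top$. Draw independent $n\times k$ standard Gaussian matrices $\Xi_a$. Let $V_a$ be an orthonormal basis for the column space of $\widehat U_a+\eta\Xi_a$.

**Step 3.** Put $G_{ab}=V_a^\top V_b$, let $H$ be the symmetric part of $G_{12}G_{32}^{-1}G_{31}$, and set
$$F_1=V_1H^{-1/2},\qquad F_2=V_2G_{12}^{-1}H^{1/2},\qquad F_3=V_3G_{13}^{-1}H^{1/2}.\tag{3}$$
If $nd<p$ or $m<5$, replace each $F_a$ by $F_a(F_a^\top F_a)^{-1/2}$. If (3) is undefined, set every $F_a=0$.

**Step 4.** For $j\in J_a$, set
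$$\tilde x_j=F_{a+1}^\top y_j,\qquad \tilde s_j=(\|y_j\|^2-\|\tilde x_j\|^2)_+.$$
Return $\widetilde T=(\widetilde X\widetilde X^\top,\tilde s_1,\ldots,\tilde s_p)$.

Changing the bases $V_a$ rotates all three $F_a$ together, so $\widetilde T$ depends on them only through $P_a=V_aV_a^\top$. Computing $\widetilde X$ and the $\tilde s_j$ takes three truncated singular value decompositions and $O(npk)$ further operations.

Cross-fitting is a standard device for nuisance parameters (Chernozhukov et al., 2018), applied here across variables. Chattopadhyay et al. (2024) suggest randomizing the pre-estimate to reflect its uncertainty. Our Step 2 uses a single perturbation to smooth its distribution.

### 2.3 Scale Correction

Regression on $V_a$ attenuates the coefficients by the unknown matrix $C_a=U^\top V_a$. For pervasive factors the attenuation is of order $1/p$, which matters when $n$ is large. The errors of different blocks are nearly orthogonal, so $G_{ab}\approx C_a^\top C_b$ and $H\approx C_1^\top C_1$. Formula (3) thus makes all three matrices $U^\top F_a$ close to one orthogonal matrix, and the remaining error is of order $1/(p\sqrt n)$. This is the classical three-indicator identity of factor analysis (Anderson and Rubin, 1956; Madansky, 1964), applied to estimated subspaces.

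### 2.4 Tuning $d$

If $d$ is unknown, let $g$ be the gap between the $k$th and $(k+1)$th eigenvalues of $YY^\top/n$. Draw $\upsilon$ uniformly from $[0,1]$. Round $g$ up to the grid $\{2^{i+\upsilon}:i\in\mathbb Z\}$ and clip the result to $[1,p]$. Call it $\hat d$, and use it in place of $d$.

## 3 Theoretical Support

### 3.1 Setup and Assumptions

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. The total variation distance between two laws, or the laws of two random elements, is $\mathrm{TV}\in[0,1]$. Fix $K\ge1$. Unless stated otherwise, positive constants $c,C,p_0$ depend only on $k$ and $K$. We always assume $n\ge k+2$.

**Assumption 3.1** (Factors of strength $d$). The pair $(\Theta,\Sigma)$ belongs to the class $\mathcal P(d,K)$ defined by
$$K^{-1}\le\sigma_j^2\le K,\qquad K^{-1}nd\,I\preceq\Theta^\top\Theta\preceq Knd\,I,\qquad \sum_j\|\theta_j\|^4\le Kn^2d.$$

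**Assumption 3.2** (Gaussian factor model). The entries of $M$ are independent $N(0,1)$, and $(\Lambda,\Sigma)$ belongs to the class $\mathcal Q(K)$ defined by
$$K^{-1}\le\sigma_j^2\le K,\qquad K^{-1}p\,I\preceq\Lambda^\top\Lambda\preceq Kp\,I,\qquad \sum_j\|\lambda_j\|^4\le Kp.$$

Assumption 3.1 is conditional on $M$, so the factors may be non-Gaussian, dependent or deterministic. Assumption 3.2 is implied by the conditions of Chattopadhyay et al. (2024). It also allows zero loadings, and it does not relate $n$ to $p$.

Suppose an experiment $\mathcal F$ observes everything that $\mathcal E$ does. Their Le Cam distance $\Delta(\mathcal E,\mathcal F)$ is the infimum, over Markov kernels not depending on the parameter, of the worst-case total variation error in simulating $\mathcal F$ from $\mathcal E$. Bayes risks for losses in $[0,1]$ differ by at most $\Delta$. We compare the following experiments.

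- Under Assumption 3.2, with parameter space $\mathcal Q(K)$, the experiments $\mathcal E$, $\mathcal F$ and $\mathcal G$ observe $Y$, $(Y,P)$ and $(Y,M)$, respectively.
- In the conditional model, the parameter $(\Theta,\Sigma)$ ranges over $\bigcup_{d\le d'\le p}\mathcal P(d',K)$ and $U$ is a uniformly distributed orthonormal frame. The experiments $\mathcal E_d$ and $\mathcal F_d$ observe $Y$ and $(Y,P)$.

In $\mathcal F$ and $\mathcal F_d$, the frame $U$ is uniform and independent of the statistics (2). Given all of these, the residuals $(I-P)y_j$ are independent and uniform on spheres of radii $\sqrt{s_j}$. One can therefore regenerate $(Y,P)$ from $T$ by choosing any $p\times k$ square root of $XX^\top$ and drawing a fresh frame and residuals. Hence
$$\Delta(\mathcal E,\mathcal F)\le\sup\mathrm{TV}(\widetilde T,T),\qquad \Delta(\mathcal E_d,\mathcal F_d)\le\sup\mathrm{TV}(\widetilde T,T),\tag{4}$$
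with suprema over the respective parameter spaces.

### 3.2 Reduction to the Oracle Regressions

Define
$$\varepsilon(n,p,d)=\frac{\sqrt p}{d}\sqrt{1+\frac{p}{nd}}.$$

**Theorem 3.3.** *There are a constant $C_k$ and a positive integer $q$, depending only on $k$, with the following property. For all $n\ge k+2$ and $1\le d\le p$, every fixed $U$, and every $(\Theta,\Sigma)\in\mathcal P(d,K)$,*
$$\mathrm{TV}(\widetilde T,T)\le C_kK^q\,\varepsilon(n,p,d).$$
*This holds whether the algorithm uses $d$ or $\hat d$.*

The bound concerns the joint law over all $p$ variables. For pervasive factors it is $O(p^{-1/2})$, even when $n$ is fixed and no individual parameter can be estimated consistently. The proof is in Section A. Ordinary principal components do not have this property.

**Proposition 3.4.** *Under Assumption 3.2 with $\Sigma=I$ and $p\ge p_0$, we have $\mathrm{TV}(\widehat T,T)\ge c\min(1,\sqrt{n/p})$.*

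### 3.3 Exact Order of the Le Cam Distance

**Theorem 3.5.** *Let $K\ge2k(k+2)$ and $p\ge p_0$, and put $n_0=k+4q$.*

*(a) If $n\ge n_0$, then*
$$\Delta(\mathcal E,\mathcal F)\le\sup_{\mathcal Q(K)}\mathrm{TV}(\widetilde T,T)\le Cp^{-1/2}.$$
*If $k+2\le n<n_0$, the same holds with $Cp^{-1/(4q)}$ on the right.*

*(b) For every $n\ge k+2$, we have $\Delta(\mathcal E,\mathcal F)\ge cp^{-1/2}$.*

*(c) As $p\to\infty$, we have $\Delta(\mathcal E,\mathcal G)\to1$ uniformly in $n$. This holds even on a subfamily in which only the scale of $\Lambda$ is unknown.*

Thus high dimension supplies the span of the factors but not their Gram matrix. The randomness of $W$ must be retained in the second stage. It accounts for the variance that is missing from FABLE before its coverage correction.

**Theorem 3.6.** *Let $K\ge2k(k+2)$ and $p\ge p_0$. For all $n\ge k+2$ and $1\le d\le p$,*
$$c\min\{1,\varepsilon(n,p,d)\}\le\Delta(\mathcal E_d,\mathcal F_d)\le C\min\{1,\varepsilon(n,p,d)\}.$$
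*In particular, as $p\to\infty$, the two experiments are asymptotically equivalent if and only if*
$$d\big/\max\big(p^{1/2},\,p^{2/3}n^{-1/3}\big)\to\infty.$$

The critical strength is $p^{2/3}$ for fixed $n$. It falls to $p^{1/2}$ at $n=\sqrt p$, and further samples do not lower it. By comparison, when $n\asymp p$, Fan et al. (2024) obtain the oracle normal law for a single loading once $d$ exceeds a power of $\log p$. Between their threshold and ours, individual loadings behave as under the oracle, but no method reproduces the oracle jointly. The proofs of Theorems 3.5 and 3.6 are in Sections B and C.

### 3.4 Uncertainty Quantification

**Corollary 3.7.** *Suppose Assumption 3.2 holds and $n\ge n_0$. Fix $\alpha\in(0,1)$.*

*(a) Take any prior on $\mathcal Q(K)$ and any loss in $[0,1]$. A Bayes rule for $T$, evaluated at $\widetilde T$, has Bayes risk at most $Cp^{-1/2}$ above that of the exact posterior given $Y$. Any confidence or credible set based on $T$ retains its frequentist coverage up to $Cp^{-1/2}$.*

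*(b) The vector $(\tilde s_j/\sigma_j^2)_{j\le p}$ is within $Cp^{-1/2}$ in total variation of $p$ independent $\chi_m^2$ variables. If the hypotheses $\lambda_j=0$ are tested by referring $m\|\tilde x_j\|^2/(k\tilde s_j)$ to the $F_{k,m}$ distribution, the Benjamini–Hochberg procedure at level $\alpha$ has false discovery rate at most $\alpha+Cp^{-1/2}$.*

*(c) Let $f$ be the $(1-\alpha)^{1/p}$ quantile of $F_{k,m}$, let $w$ be the $1-\alpha$ quantile of $\|nW^{-1}-I\|$, and put $r_j^2=kf\tilde s_j/m$. With probability at least $(1-\alpha)^2-Cp^{-1/2}$, simultaneously for all $u,v$,*
$$|n\lambda_u^\top\lambda_v-\tilde x_u^\top\tilde x_v|\le(1+w)(\|\tilde x_u\|+r_u)(\|\tilde x_v\|+r_v)-\|\tilde x_u\|\|\tilde x_v\|.$$

*(d) Let $u\ne v$, with $\|\lambda_u\|$ and $\|\lambda_v\|$ bounded away from zero and infinity. As $n,p\to\infty$ at arbitrary relative rates, $\sqrt n(\tilde x_u^\top\tilde x_v/n-\Psi_{uv})/\mathcal S_{uv}$ converges in law to $N(0,1)$, where*
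$$\mathcal S_{uv}^2=\sigma_v^2\|\lambda_u\|^2+\sigma_u^2\|\lambda_v\|^2+\|\lambda_u\|^2\|\lambda_v\|^2+(\lambda_u^\top\lambda_v)^2.$$

Part (a) covers sparse and hierarchical priors on $\mathcal Q(K)$ without a separate analysis for each. Parts (b) and (c) remain valid for fixed $n$. Part (d) gives the off-diagonal limit law used to calibrate FABLE, without the condition $\sqrt n/p\to0$.

## 4 Discussion

We have identified what can be recovered about the latent factors, the order of the cost of recovering it, and an algorithm attaining that order. An intercept or other observed covariates can first be projected out, which leaves model (1) with fewer rows. Estimating $k$ adds the probability of selecting the wrong rank to the upper bounds.

The results have several limitations. The errors are Gaussian and independent, and we have not tracked the dependence on $k$. The constants are not optimized, and we report no numerical experiments. For Gaussian factors, the two bounds do not match when $k+2\le n<n_0$. The threshold in Theorem 3.6 is for the conditional model, and averaging over $W$ may lower it. Finally, Corollary 3.7(a) compares risks and coverage. It does not assert that the two-stage and exact posteriors are close as measures for a given dataset.

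# Supplementary Material

Sections A–D prove the results of Section 3. Section E contains the lemmas for the upper bound, and Section F those for the lower bounds.

Throughout, put $\delta=(nd+p)/(nd^2)$ and $\ell=\min(nd,p)$. Then $\eta^2=\delta/n$, $\varepsilon^2=\delta p/d$ and $p/d\le\ell\delta\le2p/d$. Consequently
$$1/d\le\delta,\qquad \ell\delta\ge1,\qquad \sqrt\delta\le\varepsilon\le\delta\sqrt\ell\le\sqrt2\,\varepsilon.\tag{S1}$$
In Sections A and E, $a\lesssim b$ means $a\le C_kK^{q'}b$, with $C_k$ and $q'$ depending only on $k$. Only finitely many such bounds are combined, so the final dependence on $K$ is polynomial. Elsewhere, implied constants depend on $k$ and $K$.

Call a set $J$ of variables *balanced* if $|J|\ge p/6$ and $\Theta_J^\top\Theta_J\succeq nd\,I/(6K)$. For such a set, write
$$Y_JY_J^\top=nd\,(U\Gamma U^\top+N)+\operatorname{tr}(\Sigma_J)I,\qquad \Gamma=\frac{\Theta_J^\top\Theta_J}{nd}.\tag{S2}$$
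This defines a symmetric random matrix $N$ with mean zero.

## A Proof of Theorem 3.3

### A.1 Proof Strategy

Each block is used twice, once to estimate the span and once as a response. Lemma E.2 shows that these two uses are nearly independent. We may then treat the matrices $F_a$ as fixed, which makes the $p$ outputs independent. Lemma E.3 compares each output with its oracle version in Hellinger distance.

### A.2 Proof for Known $d$

By (S1), we may assume $\delta\le1$.

**(i) Preliminary reductions.** Over the random partition,
$$\mathbb E\|\Theta_{J_a}^\top\Theta_{J_a}-\Theta^\top\Theta/3\|_F^2\le\sum_j\|\theta_j\|^4\le Kn^2d.$$
Chebyshev's inequality, applied also to $|J_a|$, shows that all blocks are balanced except with probability $\lesssim1/d$. Condition on a balanced partition.

Let $N_a$ and $u_a$ be the matrix in (S2) and the map of Lemma E.1 for block $a$. Except with probability $\lesssim\delta$, the matrix $\widehat U_a$ equals $u_a(N_a)$ up to a right rotation. That rotation can be absorbed into $\Xi_a$. At a cost $\lesssim\delta$, we may therefore define $P_a$ as the projector onto the column space of $u_a(N_a)+\eta\Xi_a$. Take $V_a$ to be a measurable function of $P_a$. Since $\|P_a-P\|\le\|u_a(N_a)-U\|+\eta\|\Xi_a\|$,
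$$b:=\max_a\|P_a-P\|\quad\text{satisfies}\quad\mathbb Eb^2\lesssim\delta.\tag{S3}$$

**(ii) Decoupling.** For a frame $V$, let $S_a(V)=(V^\top y_j,\|y_j\|^2)_{j\in J_a}$. The output is a function of $(P_a,S_a(V_{a+1}))_{a\le3}$.

Given the three projectors, the blocks are independent, and the law of $Y_a$ is its conditional law given $P_a$. For fixed $V$, Lemma E.2 gives
$$\mathbb E\,\mathrm{TV}\big\{\mathcal L(S_a(V)\mid P_a),\ \mathcal L(S_a(V))\big\}\lesssim\sqrt\delta+\|VV^\top-P\|,$$
where $\mathcal L$ denotes the law. Since $V_{a+1}$ is independent of $P_a$, we can integrate this inequality at $V=V_{a+1}$. Total variation is subadditive over products. By (S3), replacing all three conditional laws with unconditional ones therefore costs $\lesssim\sqrt\delta$.

After this replacement, the projectors keep their joint law but are independent of the columns $y_j$ used in Step 4.

**(iii) Alignment.** Put $P^\perp=I-P$ and $\gamma=\max_{a\ne a'}\|V_a^\top P^\perp V_{a'}\|$, so that $\gamma\le b^2$. The law of $P_a$ is invariant under orthogonal maps that fix $U$. Hence $\mathbb E(P^\perp P_aP^\perp)$ is a multiple of $P^\perp$, with trace at most $k\,\mathbb Eb^2$. By independence, for $a\ne a'$,
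$$\mathbb E\|V_a^\top P^\perp V_{a'}\|_F^2=\operatorname{tr}\{\mathbb E(P^\perp P_aP^\perp)\,\mathbb E(P^\perp P_{a'}P^\perp)\}\lesssim\delta^2/m.$$
Thus $\mathbb E\gamma\lesssim\delta/\sqrt n$.

Discard the event that $b$ exceeds a small absolute constant, which has probability $\lesssim\delta$. The matrices $C_a=U^\top V_a$ have singular values in $[\sqrt{1-b^2},1]$, and $\|G_{aa'}-C_a^\top C_{a'}\|\le\gamma$ for $a\neq a'$.

If each $G_{aa'}$ were exactly $C_a^\top C_{a'}$, formula (3) would give $H=C_1^\top C_1$ and $U^\top F_a=O$ for all $a$, where $O=C_1(C_1^\top C_1)^{-1/2}$ is orthogonal. The inverses and square roots in (3) are Lipschitz near these well-conditioned arguments. Therefore
$$\|U^\top F_a-O\|\lesssim\gamma,\qquad\|F_a^\top F_a-I\|\lesssim\gamma+\|P^\perp F_a\|^2\lesssim b^2.$$
After orthonormalization, the first quantity is $\lesssim b^2$ and the second is zero.

**(iv) Conclusion.** Replacing every $F_a$ by $F_aO^\top$ leaves $\widetilde T$ unchanged. Condition on the projectors, apply Lemma E.3 to each $y_j/\sigma_j$, and sum the squared Hellinger distances. Assumption 3.1 then bounds the conditional total variation distance by
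$$\lesssim\alpha\sqrt{nd}+\beta\sqrt p,\qquad \alpha=\max_a\|U^\top F_a-O\|,\quad\beta=\max_a\|F_a^\top F_a-I\|.$$
Taking positive parts in Step 4 cannot increase this distance.

If $nd\ge p$ and $m\ge5$, the expectation of the bound is $\lesssim\delta\sqrt d+\delta\sqrt p\lesssim\delta\sqrt\ell$. Otherwise it is $\lesssim\delta\sqrt{nd}\lesssim\delta\sqrt\ell$, since $m<5$ implies $nd\le(k+4)p$. By (S1), all the errors together are $\lesssim\varepsilon$. ∎

### A.3 Proof for Estimated $d$

Let $g_0\in[d/K,Kd]$ be the smallest eigenvalue of $\Theta^\top\Theta/n$. Let $d_0$ be obtained from $g_0$ by the rounding and clipping of Section 2.4.

Weyl's inequality and (S2), applied to all variables, give $|g/g_0-1|\le2K\|N\|$. The rounded values differ only if a grid point separates $g$ from $g_0$. Hence
$$\Pr(\hat d\ne d_0)\le\mathbb E\min\{1,|\log_2(g/g_0)|\}\lesssim\sqrt\delta.$$
Given $\upsilon$, the number $d_0$ is deterministic and lies in $[d/K,2Kd]$. The parameter belongs to $\mathcal P(d_0,2K^2)$, and $\varepsilon(n,p,d_0)\le K^{3/2}\varepsilon(n,p,d)$. Section A.2 with $d_0$ completes the proof. ∎

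## B Proof of Theorem 3.5

### B.1 Proof Strategy

Part (a) follows by conditioning on $M$. For part (b), we put a prior on the residual variances. We show that $P$ carries a constant amount of information about them beyond $Y$, while the information in $Y$ fluctuates on a scale of at most $\sqrt p$. Lemma F.2 converts these two facts into a lower bound. Part (c) uses the scale of the loadings.

### B.2 Proof of Part (a)

Let $K_M=\max(\|W/n\|,\|nW^{-1}\|)$. Given $M$, we have $(\Theta,\Sigma)\in\mathcal P(p,KK_M^2)$. Theorem 3.3 yields
$$\mathrm{TV}(\widetilde T,T)\le\mathbb E\min(1,CK_M^{2q}p^{-1/2}).$$
Now $W_{ll}\sim\chi^2_n$ and $1/(W^{-1})_{ll}\sim\chi^2_{m+1}$. Bounding norms by traces shows that $\mathbb EK_M^r$ is bounded uniformly over $n\ge k+2r$, for each positive integer $r$.

For $n\ge n_0$, take $r=2q$. Otherwise, take $r=1$ and use $\min(1,x)\le x^{1/(2q)}$. These bounds hold for all $K$ and $p$. Inequality (4) finishes the proof. ∎

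### B.3 Proof of Part (b)

It suffices to show that $\liminf\sqrt p\,\Delta>0$ along every sequence with $p\to\infty$ and $n=n_p\ge k+2$.

Split the variables into groups $I_1,\ldots,I_k$ of sizes $p/k+O(1)$. For $j\in I_l$, let $\lambda_j$ be the $l$th coordinate vector. For $j\in I_1$, put $\sigma_j^{-2}=1+\omega_j/(2\sqrt n)$, where the $\omega_j$ are independent uniform signs. Set the other variances to one. These parameters lie in $\mathcal Q(K)$.

Given $(\omega,Y)$, the columns $M_l$ of $M$ are independent $N_n(\bar M_l,v_lI)$, with
$$v_l^{-1}=1+\sum_{j\in I_l}\sigma_j^{-2}\asymp p,\qquad \bar M_l=v_l\sum_{j\in I_l}\sigma_j^{-2}y_j.\tag{S4}$$
We use the notation $\pi$, $\iota$ and $\xi$ of Lemma F.2.

**(i) Concentration of $\iota$.** Define
$$\iota^*=\log\frac{\pi(\omega\mid Y,M)}{\pi(\omega)}=\sum_{j\in I_1}\log\{2\pi(\omega_j\mid\epsilon_j)\}.$$
The summands are independent and at most $\log2$. Each is a log likelihood ratio evaluated under its numerator, so it is below $-t$ with probability at most $e^{-t}$. Thus $\operatorname{Var}\iota^*\lesssim p$.

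The difference $\iota^*-\iota$ satisfies the same lower tail bound. Its mean is the conditional mutual information of $\omega$ and $M$ given $Y$. This is at most the expected Kullback–Leibler divergence from (S4) to the same formula evaluated at $\omega=0$, whose parameters we denote by $v_1^0$ and $\bar M_1^0$. That divergence is
$$\lesssim n(v_1/v_1^0-1)^2+p\|\bar M_1-\bar M_1^0\|^2.$$
The first term is bounded. For the second,
$$\bar M_1-\bar M_1^0=(v_1^0-v_1)M_1+\sum_{j\in I_1}(v_1\sigma_j^{-2}-v_1^0)\epsilon_j,$$
and every coefficient is $O(p^{-1}n^{-1/2})$. So the second term has bounded mean. Hence $\mathbb E|\iota^*-\iota|\lesssim1$, and
$$\mathbb E|\iota-\mathbb E\iota^*|\lesssim\sqrt p.\tag{S5}$$

**(ii) A lower bound on $\mathbb E\xi$.** Draw $\omega'$ from $\pi(\cdot\mid Y,M)$, conditionally independently of $\omega$, and mark the associated quantities with primes. The triples $(\omega,Y,M)$ and $(\omega',Y,M)$ have the same law. By the triangle inequality,
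$$2\,\mathbb E\xi\ge\mathbb E\,\mathrm{TV}\{\mathcal L(P\mid\omega,Y),\ \mathcal L(P\mid\omega',Y)\}.\tag{S6}$$

Put $c_j=(\omega_j'-\omega_j)/(2\sqrt n)$ and $h=\sum_{j\in I_1}c_jy_j$. Then $\bar M_1'/v_1'=\bar M_1/v_1+h$. Given $(Y,M)$, the $c_j$ are independent and symmetric, so $\mathbb E\|h\|^4\lesssim p^2$.

The two possible densities $f_\pm$ of $\epsilon_j$ have bounded Kullback–Leibler divergence. Thus $\Pr(c_j\ne0)=\int f_+f_-/(f_++f_-)\ge c$. The variables $\|\epsilon_j\|^2/n$ are bounded away from zero in probability, uniformly in $n$, so $\mathbb E(c_j^2\|\epsilon_j\|^2)\ge c$. Since $P$ is uniform and independent of the pairs $(c_j,\epsilon_j)$,
$$\mathbb E\|(I-P)h\|^2=\frac mn\sum_{j\in I_1}\mathbb E(c_j^2\|\epsilon_j\|^2)\gtrsim p.$$

Let $\bar P$ project onto the column space of $\bar M$. We have $\|\bar M-M\|=O_{\Pr}(\sqrt{n/p})$ and $K_M=O_{\Pr}(1)$, so $\|\bar P-P\|\to0$ in probability. The Paley–Zygmund inequality now gives
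$$\liminf\Pr\{\|(I-\bar P)h\|\ge c\sqrt p\}>0.\tag{S7}$$

Let $w$ be the unit vector along $(I-\bar P)h$, or any unit vector orthogonal to $\bar M$ if this vector vanishes. For a draw $M^*$ with projector $P^*$, consider the event $\{w^\top P^*\bar M_1>0\}$. As a condition on $P^*$, it is determined by $(\omega,\omega',Y)$.

If $M^*$ is drawn from $\mathcal L(M\mid\omega,Y)$, the event has probability at most $1/2$, by reflection in $w^\perp$.

Suppose instead that $M^*$ is drawn from $\mathcal L(M\mid\omega',Y)$. Then $\|M^*-\bar M\|=O_{\Pr}(\sqrt{n/p})$, so $(M^{*\top}M^*)^{-1}M^{*\top}\bar M_1$ tends in probability to the first coordinate vector. Also $w^\top M^*=O_{\Pr}(p^{-1/2})$. Consequently
$$w^\top P^*\bar M_1=w^\top M_1^*+o_{\Pr}(p^{-1/2}).$$
Conditionally, $w^\top M_1^*$ is normal with mean $v_1'\|(I-\bar P)h\|\ge0$ and variance $v_1'\asymp1/p$. By (S7), the event has probability at least $1/2+c$ for large $p$. Thus (S6) gives $\mathbb E\xi\ge c$.

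**(iii) Conclusion.** By (S5) and Markov's inequality, there is an interval $\mathcal J$ of length $C\sqrt p$ with $\mathbb E\{\xi^2\mathbf 1(\iota\in\mathcal J)\}\ge c$. Lemma F.2 proves the claim. ∎

### B.4 Proof of Part (c)

Take $\Lambda$ as in Section B.3, $\Sigma=I$, and $t=n^{-1/2}p^{-1/4}$. Fix $L$ and consider the loadings $(1+lt)\Lambda$ for $l=1,\ldots,L$.

Since $\mathrm{TV}\{(1+lt)M,M\}\lesssim Lt\sqrt n\to0$, no rule based on $Y$ identifies a uniformly chosen $l$ with probability above $1/L+o(1)$. Given $M$, least squares estimates $1+lt$ with standard deviation $\|M\Lambda^\top\|_F^{-1}=o_{\Pr}(t)$. It therefore identifies $l$ with probability tending to one.

Both statements are uniform in $n$. Hence $\liminf\Delta(\mathcal E,\mathcal G)\ge1-1/L$, and $L$ is arbitrary. ∎

## C Proofs of Theorem 3.6 and Proposition 3.4

### C.1 Proof Strategy

The upper bound in Theorem 3.6 follows from Theorem 3.3 with $\hat d$, inequality (4), and the fact that $\varepsilon$ decreases in $d$. For the lower bound, a reflection symmetry of the posterior shows that every estimate of the column space of $X$ misses a definite amount. That amount appears as the noncentrality of a chi-square statistic.

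### C.2 Proof of the Lower Bound

We may assume $\delta\le c_0$, with $c_0$ from Lemma F.3. Otherwise, increase $d$ until $\delta=c_0$. This is possible for large $p$, it shrinks the parameter space, and it leaves $\varepsilon\ge\sqrt{c_0}$.

Let $\Sigma=I$, and give $\Theta$ independent $N(0,v)$ entries with $v=nd/p$. By Chebyshev's inequality, $(\Theta,I)\in\mathcal P(d,K)$ with probability $1-O(1/p)$. Put $\kappa=v/(1+v)$, so that $\kappa p\ge\ell/2$.

Suppose a kernel simulates $\mathcal F_d$ with worst-case error $\Delta'$. Let $\Pi$ be the projector onto the column space of $X$, which is a function of $(Y,P)$. Let $\widetilde\Pi$ be the same function of the simulated data, taken to be a fixed projector of rank $k$ in degenerate cases. Then
$$\mathrm{TV}\{(\Theta,\widetilde\Pi),(\Theta,\Pi)\}\le\Delta'+C/p.\tag{S8}$$

**(i) The missed part of $X$.** Let $D=\|(I-\widetilde\Pi)X\|_F^2$. The posterior density of $U$ given $Y$, relative to the uniform law, is proportional to $\exp(\kappa\|Y^\top U\|_F^2/2)$. It is invariant under $U\mapsto(2\widehat P-I)U$.

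In the notation of Lemma F.3, this map changes $X=X_1+X_2$ into $X_1-X_2$. Since $\widetilde\Pi$ is independent of $U$ given $Y$, the variable $D'=\|(I-\widetilde\Pi)(X_1-X_2)\|_F^2$ has the same law as $D$.

Write $\varsigma_l$ for the $l$th singular value. We have $X_1^\top X_2=0$, so the Eckart–Young theorem gives
$$\frac{D+D'}2=\|(I-\widetilde\Pi)[X_1,X_2]\|_F^2\ge\varsigma_{k+1}([X_1,X_2])^2\ge\min\{\varsigma_k(X_1)^2,\|X_2\|^2\}.$$
Lemma F.3 now implies, for large $p$,
$$\Pr(\kappa D\ge c\,\ell\delta)\ge1/5.\tag{S9}$$

**(ii) Detecting it.** Given $(Y,U,\widetilde\Pi)$, the matrix $\Theta/\sqrt\kappa$ is $\sqrt\kappa X$ plus standard Gaussian noise. Write $\chi^2_r(\nu)$ for the chi-square law with noncentrality $\nu$. Conditionally,
$$\begin{aligned}
\|(I-\Pi)\Theta\|_F^2/\kappa&\sim\chi^2_{k(p-k)},&\qquad \|(I-\widetilde\Pi)\Theta\|_F^2/\kappa&\sim\chi^2_{k(p-k)}(\kappa D),\\
\|\Pi\Theta\|_F^2/\kappa&\sim\chi^2_{k^2}(\kappa\|X\|_F^2),& \|\widetilde\Pi\Theta\|_F^2/\kappa&\sim\chi^2_{k^2}(\kappa\|X\|_F^2-\kappa D).
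\end{aligned}$$
Use the first row if $nd\ge p$ and the second otherwise. In either case the statistic on the left has unconditional variance $\lesssim\ell$. For the second row, this follows from $\kappa\|X\|_F^2\sim v\chi^2_{kp}$ and $v<1$.

Increasing a noncentrality by $\kappa D$ amounts to adding an independent $\chi^2_{2Z}$ variable, where $Z$ is Poisson with mean $\kappa D/2$. The added variable is nonnegative, with mean $\kappa D$ and variance $4\kappa D$. By (S9), $\ell\delta\ge1$ and the Paley–Zygmund inequality, it exceeds $c\,\ell\delta$ with probability at least $c$.

Lemma F.1 and (S8) give $\Delta'+C/p\ge c\min(1,\delta\sqrt\ell)$. Since $\delta\sqrt\ell\ge\varepsilon\ge p^{-1/2}$, the term $C/p$ can be absorbed for $p\ge p_0$. ∎

### C.3 Proof of Proposition 3.4

Let $\hat s_j=\|(I-\widehat P)y_j\|^2$, and recall the eigengap $g$ of Section 2.4. Expanding in the eigenbasis of $YY^\top$ gives
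$$\sum_js_j-\sum_j\hat s_j=\operatorname{tr}\{(\widehat P-P)YY^\top\}\ge ng\,\|(I-\widehat P)U\|_F^2\ge0.$$
With probability at least $1/2$, we have $K_M\le C$. On that event Lemma F.3 applies with $d=p$. It gives $g\gtrsim p$ and $\|\widehat P-P\|^2\gtrsim1/p$ with conditional probability at least $1/2$.

The difference above is therefore at least $cn$ with probability at least $1/4$. Since $\sum_js_j\sim\chi^2_{mp}$ has variance at most $2np$, Lemma F.1 proves the claim. ∎

## D Proof of Corollary 3.7

By Section B.2, replacing $T$ with $\widetilde T$ changes the expectation of any $[0,1]$-valued function by at most $Cp^{-1/2}$. It suffices to argue for $T$.

(a) The statistic $T$ is sufficient for $(Y,P)$, so its Bayes risk is at most that of $Y$. Coverage is the expectation of an indicator.

(b) By (2), the variance pivots have the stated law. The p-values are independent, and the null ones are uniform. For such p-values the procedure has false discovery rate at most $\alpha$ (Benjamini and Hochberg, 1995).

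(c) The variables $m\|x_j-\theta_j\|^2/(ks_j)$ are independent $F_{k,m}$ and independent of $W$. With probability $(1-\alpha)^2$, we therefore have $\|nW^{-1}-I\|\le w$ and $\|x_j-\theta_j\|\le r_j$ for every $j$. Apply the triangle inequality to $n\lambda_u^\top\lambda_v=\theta_u^\top(nW^{-1})\theta_v$.

(d) Write $x_j=W^{1/2}\lambda_j+\sigma_jz_j$, with the $z_j$ standard Gaussian and independent of $W$. Then
$$\sqrt n(x_u^\top x_v/n-\Psi_{uv})=\sqrt n\,\lambda_u^\top(W/n-I)\lambda_v+\sigma_v\lambda_u^\top z_v+\sigma_u\lambda_v^\top z_u+o_{\Pr}(1).$$
The three leading terms are independent, and their variances sum to $\mathcal S_{uv}^2$. The central limit theorem applies to the first. ∎

## E Related Lemmas for Theorem 3.3

In this section $U$ is fixed, Assumption 3.1 holds, $\delta\le1$, and $J$ is balanced.

**Lemma E.1.** *The $L^6$ norms of $\|N\|$ and $\|Y_J\|/(nd)$ are $\lesssim\sqrt\delta$ and $\lesssim\eta$, respectively. Moreover, there are $c_*\gtrsim1$ and a map $u$ from symmetric matrices to orthonormal $n\times k$ frames with the following properties, all in operator norm.*

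*(a) For $\|N\|\le c_*$, the frame $u(N)$ spans the leading $k$-dimensional eigenspace of $U\Gamma U^\top+N$.*

*(b) The Lipschitz constant of $u$ is $\lesssim1$, and its second derivative is $\lesssim1$ on $\{\|N\|<c_*\}$.*

*(c) We have $u(0)=U$, and the derivative at zero is $N\mapsto(I-P)NU\Gamma^{-1}$.*

*(d) If $O$ is orthogonal and $OU=U$, then $u(ONO^\top)=Ou(N)$.*

*Proof.* We have
$$nd\,N=E_J\Theta_JU^\top+U\Theta_J^\top E_J^\top+\{E_JE_J^\top-\operatorname{tr}(\Sigma_J)I\}.$$
The Gaussian matrix $E_J\Theta_J$ has mean squared Frobenius norm $\lesssim n^2d$. Bernstein's inequality and a $1/4$-net of the unit sphere bound the last term by $CK\{\sqrt{p(n+t)}+n+t\}$, with probability at least $1-2e^{-t}$ and $C$ absolute. These estimates give both moment bounds.

The spectrum of $U\Gamma U^\top$ lies in $\{0\}\cup[1/(6K),K]$. Enclose the interval, but not zero, in a contour of length $O(K)$ at distance at least $1/(12K)$ from this set. For $\|N\|\le1/(24K)$, the leading projector is
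$$P(N)=\frac1{2\pi i}\oint(zI-U\Gamma U^\top-N)^{-1}dz.$$
The resolvent has norm at most $24K$, so the first two derivatives of $P(N)$ are $\lesssim1$. The derivative at zero is $(I-P)NU\Gamma^{-1}U^\top$ plus its transpose.

Choose $c_*\gtrsim1$ so that $\|P(N)-P\|\le1/2$ for $\|N\|\le c_*$. On this ball, put $u(N)=P(N)U\{U^\top P(N)U\}^{-1/2}$. Extend $u$ by composing with the radial retraction onto the ball, which is 2-Lipschitz. Properties (a)–(d) follow. ∎

The next lemma is the main step. Its last part uses a conditional version of a Stein kernel; see Ledoux, Nourdin and Peccati (2015) for the unconditional theory.

**Lemma E.2** (Decoupling). *Let $P_J$ project onto the column space of $u(N)+\eta\Xi$, where $\Xi$ is an independent standard Gaussian matrix. Fix an orthonormal $n\times k$ frame $V$, and put $b=\|VV^\top-P\|$ and $S=(V^\top y_j,\|y_j\|^2)_{j\in J}$. Then*
$$\mathrm{TV}\{\mathcal L(S,P_J),\ \mathcal L(S)\otimes\mathcal L(P_J)\}\lesssim\sqrt\delta+b.$$

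*Proof.* We may assume $b\le1/2$ and rotate $V$ so that $\|V-U\|\le2b$.

**(i) Reduction to a bounded number of coordinates.** If $n\le4k$, let $Q=I$. Otherwise, let $Q$ project onto a $2k$-dimensional space containing the columns of $U$ and $V$. Let $\mathcal H$ be the group of orthogonal maps that fix the range of $Q$ pointwise.

By Lemma E.1(d), both laws in the statement are invariant when $P_J$ is conjugated by an element of $\mathcal H$ and $S$ is left unchanged. It therefore suffices to compare them on $\mathcal H$-invariant tests $\phi(S,P_J)\in[0,1]$.

For $A\in\mathbb R^{n\times k}$, let $f(S,A)$ be the average over $\Xi$ of $\phi$ at the projector onto the column space of $A+\eta\Xi$. Differentiating the Gaussian density and applying Cauchy–Schwarz gives
$$\|\nabla_Af\|_F\le1/\eta,\qquad\|\nabla_A^2f\|_F\le\sqrt2/\eta^2.\tag{S10}$$
By invariance, $f(S,A)=g(S,\mathcal I(A))$ for some function $g$, where
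$$\mathcal I(A)=\left(\frac{QA}{\eta},\ \frac{A^\top(I-Q)A}{\eta^2\sqrt n}\right).$$
This map takes values in a space of dimension at most $5k^2$.

We claim that $g(S,\cdot)$ is Lipschitz with an absolute constant. For the first coordinate of $\mathcal I$, this follows from (S10). The second coordinate is present only when $n>4k$. Suppose $(I-Q)A$ has rank $k$, so that $g$ is smooth at $\mathcal I(A)$. Perturb $A$ by a matrix $B$ whose columns are orthogonal to those of $A$ and to the range of $Q$. This changes only the second coordinate, by $B^\top B/(\eta^2\sqrt n)$. The corresponding block of $\nabla^2_Af$ is
$$2(\eta^2\sqrt n)^{-1}\,\nabla_2g\otimes I_{n-3k},$$
where $\nabla_2$ is the gradient in that coordinate. By (S10), $\|\nabla_2g\|_F\le\sqrt2$. Continuity extends the Lipschitz bound to singular Gram matrices.

The range of $\mathcal I$ is closed and convex. Extend $g$ to the whole space by composing with the nearest-point projection onto this range.

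**(ii) Linearization.** Put $L(N)=(I-VV^\top)NV\Gamma^{-1}$ and $R(N)=u(N)-U-L(N)$. Both maps vanish at zero and have Lipschitz constant $\lesssim1$.

The local Lipschitz constant of $R$ at $N$ is also $\lesssim\|N\|+b$. For $\|N\|<c_*$ this follows from Lemma E.1(b) and (c), and otherwise from $\|N\|\gtrsim1$. In particular, $\|R(N)\|\lesssim\|N\|(\|N\|+b)$.

Since $(I-Q)U=0$,
$$\mathcal I(u(N))-\mathcal I(U+L)=\left(\frac{QR}\eta,\ \frac{L^\top(I-Q)R+R^\top(I-Q)L+R^\top(I-Q)R}{\eta^2\sqrt n}\right).$$
As $\eta\sqrt n=\sqrt\delta$, this function of $N$ has local Lipschitz constant
$$\lesssim\eta^{-1}(\|N\|+b)(1+\|N\|/\sqrt\delta).$$
As a function of the standardized Gaussian noise in Frobenius norm, $N$ has local Lipschitz constant $\lesssim\|Y_J\|/(nd)$.

Apply the Gaussian Poincaré inequality $\operatorname{Var}h\le\mathbb E\|\nabla h\|^2$ to each coordinate, followed by Hölder's inequality and Lemma E.1. With $z_0$ the mean of the difference above, we obtain
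$$\mathbb E\|\mathcal I(u(N))-\mathcal I(U+L)-z_0\|_F\lesssim\sqrt\delta+b.$$
The constant $z_0$ need not be small.

Complete $V$ to an orthogonal matrix $[V,V_\perp]$, and set
$$Z=V_\perp^\top NV/\eta\in\mathbb R^{m\times k},\qquad \psi(S,z)=g\big(S,\ \mathcal I(U+\eta V_\perp z\Gamma^{-1})+z_0\big).$$
We have shown that
$$|\mathbb E\phi(S,P_J)-\mathbb E\psi(S,Z)|\lesssim\sqrt\delta+b.\tag{S11}$$
Moreover, $\|\nabla_z\psi\|_F\lesssim1+\|z\|_F/\sqrt n$, and $\mathbb E\|Z\|_F^2\lesssim\delta/\eta^2=n$.

**(iii) Integration by parts given $S$.** Write $V_\perp^\top y_j/\sigma_j=r_j=\mu_j+e_j$, where $e_j\sim N_m(0,I)$ and $\|\mu_j\|\lesssim b\|\theta_j\|$. Put $w_j=\sigma_jV^\top y_j/\sqrt{nd+p}$, which is independent of $r_j$. Then
$$Z=\sum_{j\in J}\{e_jw_j^\top+\mu_j(w_j-\mathbb Ew_j)^\top\}.$$
Conditioning on $S$ fixes each $w_j$ and $\|r_j\|$. The $r_j$ remain independent, with densities proportional to $\exp(\mu_j^\top r_j)$ on their spheres.

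Let $A_j=\|r_j\|^2I-r_jr_j^\top$. Integration by parts on the sphere gives, for smooth $h$,
$$\mathbb E\{A_j\nabla h(r_j)\mid S\}=\mathbb E[\{(m-1)r_j-A_j\mu_j\}h(r_j)\mid S].$$
Divide by $a_j=m-1+\|\mu_j\|^2\gtrsim n$ and put $\tau_j=A_j/a_j$. Expanding $r_j=\mu_j+e_j$ turns this identity into
$$\mathbb E(\tau_j\nabla h\mid S)=\mathbb E\{(e_j-\zeta_j)h\mid S\},\qquad \zeta_j=\frac{(\|e_j\|^2-m+1+\mu_j^\top e_j)\mu_j-(\mu_j^\top e_j)e_j}{a_j}.$$
Gaussian moments give
$$\mathbb E\zeta_j=0,\qquad\mathbb E\|\zeta_j\|^2\lesssim\frac{\|\mu_j\|^2}n,\qquad\mathbb E\tau_j=I-\frac{\mu_j\mu_j^\top}{a_j},\qquad\mathbb E\|\tau_j-\mathbb E\tau_j\|_F^2\lesssim\frac{m^2+m\|\mu_j\|^2}{a_j^2}\lesssim1.$$

Identify $m\times k$ matrices with vectors, and define
$$\tau=\sum_jw_jw_j^\top\otimes\tau_j,\qquad\rho=\sum_j\{\zeta_jw_j^\top+\mu_j(w_j-\mathbb Ew_j)^\top\},\qquad\Omega=\sum_j\mathbb E(w_jw_j^\top)\otimes I_m.$$
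By the chain rule,
$$\mathbb E\{(Z-\rho)h(Z)\mid S\}=\mathbb E\{\tau\nabla h(Z)\mid S\}.\tag{S12}$$
Since $J$ is balanced and $b\le1/2$, both $\|\Omega\|$ and $\|\Omega^{-1}\|$ are $\lesssim1$. Independence over $j$ and Assumption 3.1 give
$$\begin{aligned}
\mathbb E\|\tau-\mathbb E\tau\|_F^2&\lesssim\frac{\sum_j\{1+\|\theta_j\|^4+n(1+\|\theta_j\|^2)\}}{(nd+p)^2}\lesssim\frac n{nd+p}\le\delta,\\
\|\mathbb E\tau-\Omega\|_F&\lesssim\frac{b^2\sum_j(1+\|\theta_j\|^2)\|\theta_j\|^2}{n(nd+p)}\lesssim b^2,\\
\mathbb E\|\rho\|_F^2&\lesssim\frac{b^2\sum_j\{(1+\|\theta_j\|^2)/n+1\}\|\theta_j\|^2}{nd+p}\lesssim b^2.
\end{aligned}\tag{S13}$$

**(iv) Gaussian interpolation.** Let $Z^\circ\sim N(0,\Omega)$ be independent of everything else, and put $Z_t=Z\sin t+Z^\circ\cos t$ for $0\le t\le\pi/2$. By mollification, we may assume that $\psi$ is smooth in $z$, with the same gradient bound. Identity (S12) and Gaussian integration by parts give, with derivatives evaluated at $(S,Z_t)$,
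$$\mathbb E\langle Z-\rho,\nabla\psi\rangle=\sin t\ \mathbb E\langle\tau,\nabla^2\psi\rangle,\qquad\mathbb E\langle\tau\Omega^{-1}Z^\circ,\nabla\psi\rangle=\cos t\ \mathbb E\langle\tau,\nabla^2\psi\rangle.$$
Therefore
$$\frac d{dt}\mathbb E\psi(S,Z_t)=\mathbb E\big\langle\rho\cos t+(\tau-\Omega)\Omega^{-1}Z^\circ\sin t,\ \nabla\psi(S,Z_t)\big\rangle.$$
The gradient has $L^2$ norm $\lesssim1$. By Cauchy–Schwarz and (S13), the derivative has absolute value $\lesssim\sqrt\delta+b$. Together with (S11), this shows that $\mathbb E\phi(S,P_J)$ is within $\lesssim\sqrt\delta+b$ of $\mathbb E\psi(S,Z^\circ)$.

Finally, apply this conclusion to the invariant test $\bar\phi(\cdot)=\mathbb E\phi(S,\cdot)$. The construction of $\psi$ is linear in $\phi$, so $\mathbb E\bar\phi(P_J)$ is within the same distance of the same number. Since $\mathbb E\bar\phi(P_J)$ is the integral of $\phi$ under the product law, the lemma follows. ∎

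**Lemma E.3** (Fixed scores). *Let $F\in\mathbb R^{n\times k}$ satisfy $\|U^\top F-I\|\le\alpha\le1/2$ and $\|F^\top F-I\|\le\beta\le1/2$. Suppose $m\ge5$ or $\beta=0$. For $y\sim N_n(U\theta,I)$, the squared Hellinger distance between the law of $(F^\top y,\|y\|^2-\|F^\top y\|^2)$ and $N_k(\theta,I)\otimes\chi^2_m$ is*
$$\lesssim\alpha^2\big(\|\theta\|^2+\|\theta\|^4/n\big)+\beta^2\big(1+\|\theta\|^4/n^2\big).$$

*Proof.* Write $d_H$ for Hellinger distance. We first show that, if $m\ge5$ or $w=0$,
$$d_H\{\chi_m^2(\nu)-w,\ \chi_m^2\}\lesssim\nu/m+|w-\nu|/\sqrt m.\tag{S14}$$
Along a path of densities, $d_H$ is bounded by the integral of the square root of the Fisher information. Let $f_l$ be the $\chi^2_l$ density. Then
$$f_{l+2}(x)/f_l(x)=x/l,\qquad f_{l-2}(x)/f_l(x)=(l-2)/x,\qquad f_l'=(f_{l-2}-f_l)/2,$$
with the last two identities valid for $l>2$. Chi-square moments give
$$\int\frac{(f_{l+2}-f_l)^2}{f_l}=\frac2l,\qquad\int\frac{(f_{l-2}-f_l)^2}{f_l}=\frac2{l-4},\qquad\int\frac{(f_{l+2}-2f_l+f_{l-2})^2}{f_l}=\frac8{l(l-4)},$$
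with the last two valid for $l\ge5$.

The $\chi_m^2(t)$ density is a Poisson mixture of the $f_l$ with $l\ge m$. Its derivative in $t$ is the same mixture of $(f_{l+2}-f_l)/2$. By Cauchy–Schwarz, the path $t\mapsto\chi_m^2(t)$ has information at most $1/(2m)$. This proves (S14) for $w=0$.

For $m\ge5$, the centered path $t\mapsto\chi_m^2(t)-t$ likewise has information at most $2/\{m(m-4)\}$. The location family of $\chi_m^2$ has information $1/\{2(m-4)\}$. Following these two paths in turn proves (S14).

Now put $z=(F^\top F)^{-1/2}F^\top y$, which has identity covariance. The variable $\|y\|^2-\|z\|^2$ is independent of $z$ and has law $\chi_m^2(\nu)$, where
$$\nu=\|\theta\|^2-\|\mathbb Ez\|^2\lesssim(\alpha+\beta)\|\theta\|^2.$$
Given $F^\top y$, the second statistic in the lemma thus has law $\chi_m^2(\nu)-w$, with $w=z^\top(F^\top F-I)z$. Moreover,
$$\mathbb Ew-\nu=\|F^\top U\theta\|^2-\|\theta\|^2+\operatorname{tr}(F^\top F-I),\qquad\operatorname{Var}w\lesssim\beta^2(1+\|\theta\|^2).$$
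Hence $\mathbb E(w-\nu)^2\lesssim\alpha^2\|\theta\|^4+\beta^2(1+\|\theta\|^2)$.

The squared Hellinger distance between the Gaussian first components is $\lesssim\alpha^2\|\theta\|^2+\beta^2$. Adding the expected square of (S14) gives the result. ∎

## F Related Lemmas for the Lower Bounds

**Lemma F.1.** *Suppose $A\le B$ almost surely, one of the two has variance at most $\sigma^2$, and $\Pr(B-A\ge t)\ge r>0$. Then $\mathrm{TV}(A,B)\ge c_r\min(1,t/\sigma)$, where $c_r>0$ depends only on $r$.*

*Proof.* Let $\mu$ be the mean of the variable with bounded variance, and put $L=\sigma\sqrt{2/r}$. With probability at least $r/2$, that variable is within $L$ of $\mu$ and $B-A\ge t$. Let $\phi$ rise linearly from 0 to 1 on $[\mu-2L,\mu+2L]$ and be constant outside. Then $\mathbb E\{\phi(B)-\phi(A)\}\ge r\min(t,L)/(8L)$. ∎

The next lemma uses the information density, in the spirit of Verdú and Han (1994).

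**Lemma F.2.** *Let the parameter $\omega$ have a prior $\pi$ on a finite set, with all posterior probabilities given $(Y,P)$ positive. Put*
$$\iota=\log\frac{\pi(\omega\mid Y)}{\pi(\omega)},\qquad\xi=\mathrm{TV}\{\mathcal L(P\mid\omega,Y),\ \mathcal L(P\mid Y)\}.$$
*For every interval $\mathcal J$ of length $L$, the Le Cam distance between observing $Y$ and observing $(Y,P)$ satisfies*
$$\Delta\ge\frac{\mathbb E\{\xi^2\mathbf 1(\iota\in\mathcal J)\}}{2(L+2)}.$$

*Proof.* Fix $a\in\mathbb R$. Consider the problem of choosing a set $A$ with $\pi(A)\le e^{-a}$, for a gain of $\mathbf 1(\omega\in A)-e^a\pi(A)\in[-1,1]$. The optimal set consists of the points whose posterior-to-prior ratio exceeds $e^a$, and this set is feasible. The optimal expected gains in the two experiments are therefore
$$\mathbb E(1-e^{a-\iota})_+\quad\text{and}\quad\mathbb E(1-e^{a-\iota}R)_+,\qquad R=\frac{\pi(\omega\mid Y)}{\pi(\omega\mid Y,P)}.$$
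They differ by at most $2\Delta$.

By Bayes' rule, $R$ is the density of $\mathcal L(P\mid Y)$ with respect to $\mathcal L(P\mid\omega,Y)$. Define
$$h(t)=\mathbb E\{(1-e^tR)_+\mid\omega,Y\}-(1-e^t)_+.$$
Jensen's inequality gives $h\ge0$, and $h(0)=\xi$. The function $h$ is 1-Lipschitz, being a difference of two nonincreasing 1-Lipschitz functions. Thus $\int_{-1}^1h\ge\xi^2$. Integrating $\mathbb Eh(a-\iota)\le2\Delta$ over $a\in\mathcal J+[-1,1]$ proves the claim. ∎

**Lemma F.3.** *There is $c_0\in(0,1)$ such that the following holds whenever $\Sigma=I$, $(\Theta,I)\in\mathcal P(d,K)$ and $\delta\le c_0$. Put $X_1=Y^\top\widehat PU$ and $X_2=Y^\top(I-\widehat P)U$, and let $g$ be the eigengap of Section 2.4. With probability at least $1/2$,*
$$g\gtrsim d,\qquad\|\widehat P-P\|^2\gtrsim\delta,\qquad\varsigma_k(X_1)^2\gtrsim p\delta,\qquad\|X_2\|^2\gtrsim p\delta.$$

*Proof.* Note that $p\ge d\ge1/c_0$. Apply Lemma E.1 to all variables. With probability at least $0.9$, we have $\|N\|\lesssim\sqrt\delta$ and $\|Y\|^2\lesssim nd+p$. For small $c_0$, formula (S2) then gives
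$$g\gtrsim d,\qquad\|\widehat P-P\|\le1/2,\qquad\varsigma_k(X)^2\gtrsim nd+p,\qquad\varsigma_k(Y)^2\gtrsim nd+p.$$
It follows that $\varsigma_k(X_1)^2\gtrsim nd+p\ge p\delta$.

Complete $U$ to an orthogonal matrix $[U,U_\perp]$. Then $R=U_\perp^\top Y$ is standard Gaussian and independent of $X$. Let $\Pi$ project onto the column space of $X$, and let $z$ be a unit vector in that space, chosen as a function of $X$. Given $X$, the matrices $Rz$ and $R(I-\Pi)$ are independent. So $\|Rz\|^2\sim\chi_m^2$ and $\|(I-\Pi)R^\top Rz\|^2/\|Rz\|^2\sim\chi^2_{p-k}$. With probability at least $0.9$,
$$\|Rz\|^2\gtrsim n,\qquad\|(I-\Pi)R^\top Rz\|^2\gtrsim np.$$
Work on the intersection of the two events. For projectors $\Pi_0,\Pi_1$ and a symmetric matrix $B$ commuting with $\Pi_1$,
$$\|(I-\Pi_0)B\Pi_0\|\le2\|B\|\,\|\Pi_0-\Pi_1\|.\tag{S15}$$

Apply (S15) with $\Pi_0=P$, $\Pi_1=\widehat P$ and $B=YY^\top-pI$, for which $\|B\|\lesssim nd$. The left side is
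$$\|RX\|\ge\varsigma_k(X)\|Rz\|\gtrsim\sqrt{n(nd+p)}.$$
This proves $\|\widehat P-P\|^2\gtrsim\delta$.

If $nd<p$, then (S2) gives $YY^\top\succeq pI/2$. Hence $\|X_2\|^2\ge(p/2)\|\widehat P-P\|^2\gtrsim p\delta$.

If $nd\ge p$, apply (S15) with $\Pi_0=\Pi$ and $B=Y^\top Y=XX^\top+R^\top R$. Take $\Pi_1$ to be the projector onto the column space of $X_1$, which is the leading right singular space of $Y$. We obtain $\|\Pi-\Pi_1\|\gtrsim\sqrt{np}/(nd)$. Since $X_2=(I-\Pi_1)X$,
$$\|X_2\|^2\ge\varsigma_k(X)^2\|\Pi-\Pi_1\|^2\gtrsim p/d\ge p\delta/2.\qquad∎$$
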